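\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\IND}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\y}{\mathsf{y}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\remark}{\medskip\noindent{\bf Remark.} \ }

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\title{Estimating the history of a random tree\\ without knowing how it grew}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the order in which the vertices of a growing random tree arrived, when the growth mechanism is itself unknown. We assume only that the tree is the genealogy of a general branching process satisfying a moment condition and a smoothness condition. This covers uniform, linear and sublinear attachment, as well as models with hidden fitness, ageing, death or cell division. We show that one large unlabelled, undated tree determines the entire reproduction law up to the unit of time, and that the posterior law of a typical arrival time is a local function of the tree. It follows that a single ordering procedure attains, in every such model, the exact asymptotic risk of the Bayes estimator that knows the model and the root. For attachment proportional to the power $\gamma$ of the degree, we deduce that the history can be estimated better than by chance if and only if $\gamma\le1$.
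\end{abstract}

\section{Introduction}

A transmission tree, a cell lineage or a discussion thread is built one vertex at a time, but often only its final shape is recorded. \emph{Network archaeology} \cite{NK} asks how much of the past can be read from that shape. Its best understood question is the location of the first vertex \cite{BDL,JL,BB}.

Briend, Giraud, Lugosi and Sulem \cite{BGLS} considered the arrival times of all the vertices. They proved that ranking by Jordan centrality is optimal up to a constant factor, for a range of weighted risks, in the uniform random recursive tree ({\sc urrt}) and in the linear preferential attachment tree ({\sc pa}). Their procedure is the same in both models. This matters, because someone who does not know the history of a tree rarely knows the rule by which it grew. The \emph{best} ordering, however, is computed from the posterior law of the history, which in general depends on the rule, and learning the rule seems to require the dates that one is trying to find. We show that the rule can be learned without any dates, in a large nonparametric class, and that not knowing it costs nothing asymptotically.

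Our model is the general, or Crump--Mode--Jagers, branching process. A \emph{reproduction law} $Q$ is the law of a sequence $0\le b_1\le b_2\le\dots\le\infty$, the ages at which a vertex has its children. Here $b_i=\infty$ means that there is no $i$-th child. We start with one founder, or with two adjacent founders, born at time $0$. The first founder is the root. All vertices reproduce independently according to $Q$. Let $\sigma(v)$ be the rank of $v$ in the order of birth, twins being ranked by their index among siblings. Let $\tau_n$ be the birth time of the vertex of rank $n$, and let $T_n$ be the tree formed by the first $n$ vertices. Statements about $T_n$ are conditional on $\tau_n<\infty$. We observe $T_n$ with uniformly random labels, without its root and without any times.

Write $X(s)=\sum_ie^{-sb_i}$ and $\rho(s)=\E X(s)$. We call $Q$ \emph{regular} if the following hold.
\begin{itemize}
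\item[(A1)] There are $0<s_0<\lambda$ such that $\rho(\lambda)=1$ and $\E X(s_0)^2<\infty$.
\item[(A2)] On $\{b_1<\infty\}$, the age $b_1$ has a conditional density given $(b_i-b_1)_{i\ge2}$.
\end{itemize}
For example, let the gaps between births be independent exponentials of rates $f(1),f(2),\dots$, and take two founders. Then each new vertex attaches to an old one with probability proportional to $f$ of its degree. This law is regular for every positive $f$ that is affine and increasing or satisfies $f(k)=o(k)$. In particular, the {\sc urrt} and {\sc pa} models are regular. Appendix \ref{app:examples} treats fitness, ageing, death and cell division. In general, no Markov property or parametric form is assumed within the life of a vertex.

An \emph{ordering} $\hs$ is a possibly randomized bijection from the vertices to $\{1,\dots,n\}$. For a continuous loss $\ell:[0,1]^2\to\mathbb R$, its risk is
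\[
R_\ell(\hs)=\E\left[\frac1n\sum_{v}\ell\Big(\frac{\hs(v)}n,\frac{\sigma(v)}n\Big)\right].
\]
The losses $|x-y|$ and $(x-y)^2$ correspond to Spearman's footrule and rank correlation. The weighted risks of \cite{BGLS} have a singular loss and are treated in Section \ref{sec:weighted}. We write $R^*_\ell$ for the smallest risk of an ordering that is given $T_n$, \emph{its root and the law $Q$}.

Our main result, Theorem \ref{thm:main}, provides an ordering $\hs_\ell$, computed from $T_n$ alone, such that
\[
\lim_{n\to\infty}R_\ell(\hs_\ell)=\lim_{n\to\infty}R^*_\ell\qquad\text{for every regular }Q.
\]
The common limit $r_\ell(Q)$ is given in \eqref{eq:r}. The procedure in fact estimates the whole posterior law of $\sigma(v)/n$, consistently for all but a vanishing fraction of the vertices.

Two facts lie behind this. The first, Theorem \ref{thm:local}, is that this posterior is essentially determined by the descendants of a nearby ancestor of $v$. The second, Theorem \ref{thm:ident}, is that the limiting frequencies of small subtrees determine $Q$ up to the unit of time. Degrees would not be enough. If cells divide in two after a random lifetime, the degree counts say nothing about the lifetime distribution, and yet the shape of the lineage determines it. The idea is that depth is a very noisy clock whose noise averages out. Weighting each vertex by $z^{\text{depth}}$ tilts the age distribution exponentially, so varying $z$ reveals a Laplace transform in the unobserved time variable.

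We also locate, for trees, the transition in recoverability that Young et al.\ \cite{Young} observed numerically. The table collects the limits as $n\to\infty$. The value $\iint\ell$ is that of a random ordering.

\begin{center}
\begin{tabular}{c c c}
\hline
 & regular $Q$, including $f(k)=k^\gamma$, $\gamma\le1$ & $f(k)=k^\gamma$, $\gamma>1$\\
\hline
$R^*_\ell$ & $r_\ell(Q)$ & $\iint\ell$\\
$R_\ell(\hs_\ell)$ & $r_\ell(Q)$ & $\iint\ell$\\
best rank correlation & strictly between $0$ and $1$ & $0$\\
\hline
\end{tabular}
\end{center}

These results are asymptotic. One tuning sequence of the procedure, which depends on $n$ only, comes from a compactness argument, and we prove no rate of convergence.

After a discussion of earlier work and some notation, Section \ref{sec:general} treats the general model. Section \ref{sec:PA} turns to attachment trees and weighted risks. Two technical lemmas are proved in the Appendix.

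\subsection{Related work}

The closest work is \cite{BGLS} and its sequel by B\"aumler, Briend and Jorritsma \cite{BBJ}. The latter finds the order of the optimal weighted risk in the {\sc urrt} for all weights and proves tail bounds for individual vertices. Sreedharan et al.\ \cite{SMGS} recover partial orders in preferential attachment graphs. Crane and Xu \cite{CX} build confidence sets for a class of models, including {\sc urrt} and {\sc pa}, in which all histories compatible with the tree are equally likely. This property fails for general $Q$. Posterior computations for specified attachment rules appear in \cite{Young,CSY}.

Gao et al.\ \cite{Gao} estimate a sublinear attachment function from the degree counts of one tree; see also \cite{PSS}. Plazzotta and Colijn \cite{PC} compute the frequencies of small shapes in branching trees with a view to inference. To our knowledge, it was not known that the shape determines a general reproduction law, or that one ordering can be asymptotically Bayes optimal over such a class.

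We borrow several tools. The limit theory of general branching processes is due to Nerman and Jagers \cite{Nerman,JN,NJ}. It was developed for fringe subtrees by Aldous \cite{Aldous} and applied to attachment trees in \cite{RTV}. Sums of $z^{\text{depth}}$ are classical in the study of tree profiles \cite{CDJ}. Lemma \ref{lem:forget} adapts van Handel's idea \cite{vH} of proving the stability of a filter by martingale convergence and deconvolution. The overall approach is an instance of Robbins' empirical Bayes method \cite{Robbins}.

\subsection{Notation}

Let $\cT(t)$ be the rooted tree produced by one founder up to time $t$, and $N(t)$ its size. The tree is empty for $t<0$. A vertex $v$ has birth time $b(v)$ and depth $|v|$. In a rooted tree $T$, the \emph{fringe subtree} $T^v$ consists of $v$ and its descendants. The number of vertices of a tree $S$ is $|S|$, and $\cong$ denotes isomorphism. Let $\mu$ be the mean measure of the finite points $b_i$. We call $Q$ \emph{non-lattice} if $\mu$ is not carried by any set $c\mathbb Z$. Under (A2), $\mu$ has a density.

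A \emph{characteristic} is a bounded c\`adl\`ag process $(\phi(a))_{a\ge0}$ determined by the lives of a vertex and of its descendants. Lives may carry additional randomness. We use the following theorem (\cite[Proposition 1.1, Corollary 3.3, Theorem 5.4 and Section 7]{Nerman}; see also \cite{JN}). If $Q$ is non-lattice and satisfies (A1), then
\begin{equation}\label{eq:nerman}
e^{-\lambda t}\sum_{v\in\cT(t)}\phi_v(t-b(v))\longrightarrow W\int_0^\infty\lambda e^{-\lambda a}\,\E\phi(a)\,da\qquad\text{a.s.\ and in }L^1,
\end{equation}
where $W=\lim e^{-\lambda t}N(t)$ is a.s.\ positive on the event of survival.

Changing the unit of time does not affect $(T_n,\sigma)$, so \emph{we normalize $Q$ to have $\lambda=1$}. By \eqref{eq:nerman}, the proportion of vertices with fringe subtree $S$ tends to
\[
\pi_Q(S)=\int_0^\infty e^{-a}\,\PROB\{\cT(a)\cong S\}\,da .
\]
We check in Appendix \ref{app:freq} that
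\begin{equation}\label{eq:L2}
\E N(t)^2\le Ce^{2t},\qquad\text{and hence}\qquad \E W^2<\infty .
\end{equation}
With two founders, the counts of the two families add up. Conditioning on $\tau_n<\infty$ or on survival changes probabilities by amounts that differ by $o(1)$.

We write $d$ for the Wasserstein distance between laws on $[0,1]$, that is, $d(p,p')=\sup_G|\int G\,dp-\int G\,dp'|$ over $1$-Lipschitz $G$ with $G(0)=0$. Constants $c,C$ may depend on $Q$ and may change from line to line.

\section{The general branching model}\label{sec:general}

We first recall from \cite{NJ,Aldous} the tree seen from a typical vertex. Let $A_0$ be a standard exponential variable. Independently, let $(\xi_j,I_j)_{j\ge1}$ be i.i.d.\ pairs, each made of a sequence $\xi_j=(b_{j,i})_i$ and an index, with law
\[
\E F(\xi_j,I_j)=\E_Q\sum_ie^{-b_i}F\big((b_l)_l,i\big).
\]
Put $D_j=b_{j,I_j}$ and $A_j=A_{j-1}+D_j$. Take a path $u_0,u_1,\dots$ in which $u_j$ has age $A_j$ and is the parent of $u_{j-1}$. Using independent copies $\cT_0,\cT_{j,i}$ of the branching process, give $u_0$ the fringe subtree $\cT_0(A_0)$, and attach below $u_j$ the trees $\cT_{j,i}(A_j-b_{j,i})$, $i\ne I_j$. Let $Y_k$ be the fringe subtree of $u_k$ with $u_0$ marked, up to isomorphism. It carries no times, and it determines $Y_0,\dots,Y_{k-1}$. The substitution $t=b(v)+a$ gives
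\begin{equation}\label{eq:spine}
\E F(Y_k,A_0,A_k)=\int_0^\infty e^{-t}\,\E\sum_{v\in\cT(t),\,|v|=k}F\big((\cT(t),v),\,t-b(v),\,t\big)\,dt .
\end{equation}

For $v\in T_n$, let $Y_k(v)$ be the fringe subtree of its $k$-th ancestor with $v$ marked, and $A_k(v)$ the age of that ancestor at time $\tau_n$. Almost surely on survival,
\begin{equation}\label{eq:locallimit}
\frac1n\sum_v\delta_{(Y_k(v),A_k(v))}\Longrightarrow\text{Law}(Y_k,A_k),
\qquad
\frac1n\sum_v\Big|\frac{\sigma(v)}n-e^{-A_0(v)}\Big|\longrightarrow0 .
\end{equation}
The second limit follows from $e^{-t}N(t)\to W$, which also shows that only $o(n)$ vertices are born exactly at time $\tau_n$. For the first, apply \eqref{eq:nerman} to $\phi(a)=F(a)\,\#\{v:(\cT(a),v)\cong\y\}$, where $\y$ is a marked tree and $F$ is bounded and continuous. As the limit has mass one, only $o(n)$ vertices have no $k$-th ancestor or have a founder as $k$-th ancestor. Functions of $Y_k(v)$ may be given arbitrary bounded values where $Y_k(v)$ is undefined.

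Thus $U=e^{-A_0}$ plays the role of $\sigma(v)/n$. Let $p_k(\y)=p_k^Q(\y)$ be the law of $U$ given $Y_k=\y$, taken to be uniform if this event has probability zero. Let $p_\infty$ be the law of $U$ given $Y=(Y_k)_{k\ge0}$. By martingale convergence, $\E\,d(p_k(Y_k),p_\infty)\to0$. Define
\begin{equation}\label{eq:r}
r_\ell(Q)=\min\ \E\int\ell(U',y)\,p_\infty(dy),
\end{equation}
where the minimum is over all couplings of the random measure $p_\infty$ with a variable $U'$ uniform on $[0,1]$.

\subsection{A lower bound}

Let $p_v$ be the posterior law of $\sigma(v)/n$ under $Q$, given $T_n$ and its root.

\begin{theorem}\label{thm:local}
If $Q$ is regular, then
\[
\lim_{k\to\infty}\ \limsup_{n\to\infty}\ \E\,\frac1n\sum_vd\big(p_v,\,p_k(Y_k(v))\big)=0 .
\]
Moreover, $R^*_\ell\to r_\ell(Q)$ for every continuous loss $\ell$.
\end{theorem}

The rest of the tree influences the age of $v$ only through the age of its $k$-th ancestor. The main step is to show that even the exact value of that age is of no help when $k$ is large.

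\begin{lemma}\label{lem:forget}
Let $Q$ be regular and let $g$ be measurable with $|g|\le1$. Then
\[
\E\,\big|\E[g(A_0)\mid Y_k,A_k]-\E[g(A_0)\mid Y_k]\big|\longrightarrow0\qquad\text{as }k\to\infty .
\]
\end{lemma}

\begin{proof}
Let $g_k=\E[g(A_0)\mid Y_k]$. For each value $\y$ of $Y_k$, let $q_\y$ be the density on $\mathbb R$ of the signed measure $\E[g(A_0)-g_k;\,Y_k=\y,\,A_k\in dt]$. The quantity in the lemma is $\sum_\y\|q_\y\|_1$. We show that the $q_\y$ are localized, are smooth, and have small Fourier transforms.

Write $N_{j,i}$ and $W_{j,i}$ for the size and the limit variable of $\cT_{j,i}$, and set
\[
M_j=|Y_j|-|Y_{j-1}|-1=\sum_{i\ne I_j}N_{j,i}(A_j-b_{j,i}),\qquad
B_j=\sum_{i\ne I_j}e^{D_j-b_{j,i}}W_{j,i}.
\]
The pairs $(D_j,B_j)$ are i.i.d., and $B_{k+1}$ is independent of $(Y_k,A_0,A_k)$. The mean number of children exceeds one, so $\PROB\{B_1>0\}>0$. The function $t\mapsto\E|e^{-t}N(t)-W|$ is bounded on $\mathbb R$ and vanishes at $+\infty$, and $A_{j-1}\to\infty$. By dominated convergence,
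\begin{equation}\label{eq:side}
e^{-A_{j-1}}M_j-B_j\longrightarrow0\qquad\text{in probability}.
\end{equation}

\emph{Step 1: $A_k-\log|Y_k|$ is tight.} We have $\E e^{-D_j}=\rho(2)<1$ and $\E\sum_ie^{-b_{j,i}}=\E X(1)^2<\infty$. Since $\E N(t)\le Ce^t$,
\[
\E\big[e^{-A_k}|Y_k|\big]\le(C+k)\rho(2)^k+C\sum_{j=1}^k\rho(2)^{k-j}\le C'.
\]
In the other direction, for fixed $J$, \eqref{eq:side} gives
\[
e^{-A_k}|Y_k|\ge\sum_{j=k-J+1}^ke^{-(D_j+\dots+D_k)}B_j-o_{\PROB}(1).
\]
The law of this sum does not depend on $k$. It vanishes with probability $\PROB\{B_1=0\}^J$, which is arbitrarily small for large $J$.

\emph{Step 2: smoothness.} For $k\ge1$, the pair $(Y_k,A_0)$ depends on $(\xi_k,I_k)$ only through $I_k$ and the differences $b_{k,i}-b_{k,1}$. By (A2), $b_{k,1}$ has a density $\varphi$ given these variables. Since $A_k=A_{k-1}+(D_k-b_{k,1})+b_{k,1}$,
\[
\sum_\y\|q_\y(\cdot-x)-q_\y\|_1\le2\,\E\|\varphi(\cdot-x)-\varphi\|_1 .
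\]
The right-hand side does not depend on $k$ and tends to $0$ as $x\to0$.

\emph{Step 3: Fourier transforms.} Fix $\omega\in\mathbb R$ and let $\Psi_k=M_{k+1}^{\ii\omega}\IND{M_{k+1}\ge|Y_k|^{1/2}}$. We claim that
\begin{equation}\label{eq:psi}
\Psi_k-e^{\ii\omega A_k}B_{k+1}^{\ii\omega}\IND{B_{k+1}>0}\longrightarrow0\qquad\text{in probability}.
\end{equation}
On $\{B_{k+1}>0\}$ this follows from \eqref{eq:side} and Step 1. On $\{B_{k+1}=0\}$, the vertex $u_k$ a.s.\ has finitely many siblings and all their families die out. There $M_{k+1}$ is bounded by a finite variable whose law does not depend on $k$, while $|Y_k|>k$. This proves \eqref{eq:psi}.

Since $\Psi_k$ is a function of $Y_{k+1}$ and $(g_k)$ is a bounded martingale,
\[
\E\,\big|\E[(g(A_0)-g_k)\Psi_k\mid Y_k]\big|\le\E|g_{k+1}-g_k|\longrightarrow0 .
\]
Put $\kappa(\zeta)=\E[B_1^\zeta;\,B_1>0]$. By \eqref{eq:psi} and the independence of $B_{k+1}$, we obtain
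\[
|\kappa(\ii\omega)|\sum_\y|\widehat q_\y(\omega)|\longrightarrow0 .
\]
For $\delta=1-s_0$, Jensen's inequality gives
\[
\E B_1^\delta\le C\,\E[X(1-\delta)X(1)^\delta]\le C\,\E X(s_0)^{1+\delta}<\infty .
\]
Hence $\kappa$ is bounded and continuous on the strip $0\le\operatorname{Re}\zeta\le\delta$, analytic inside it, and not identically zero. Such a function is nonzero almost everywhere on the boundary. So $\sum_\y|\widehat q_\y(\omega)|\to0$ for almost every $\omega$.

\emph{Conclusion.} Let $\mathcal G_\epsilon$ be the centered Gaussian density of variance $\epsilon^2$. Split the integral of $|q_\y|$ according to whether $|t-\log|\y||>L$, and bound $\|q_\y*\mathcal G_\epsilon\|_\infty$ by Fourier inversion. This gives
\begin{multline*}
\sum_\y\|q_\y\|_1\le2\,\PROB\{|A_k-\log|Y_k||>L\}+\sum_\y\|q_\y-q_\y*\mathcal G_\epsilon\|_1\\
+\frac L\pi\int\sum_\y|\widehat q_\y(\omega)|\,e^{-\epsilon^2\omega^2/2}\,d\omega .
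\end{multline*}
By Steps 1 and 2, the first two terms are small, uniformly in $k$, for large $L$ and small $\epsilon$. The last term then tends to $0$ by Step 3 and dominated convergence, since $\sum_\y|\widehat q_\y|\le2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Fix a $1$-Lipschitz $G$ with $G(0)=0$, and let $g(a)=G(e^{-a})$. For a tree $\y$ marked at depth $k$, set
\[
\bar g(\y,t)=\frac{\E\sum_{v\in\cT(t)}g(t-b(v))\IND{(\cT(t),v)\cong\y}}{\E\sum_{v\in\cT(t)}\IND{(\cT(t),v)\cong\y}},
\]
with $0/0=0$. By \eqref{eq:spine}, $\bar g(Y_k,A_k)=\E[g(A_0)\mid Y_k,A_k]$. A given time $t>0$ is a.s.\ not a birth time, so the numerator and denominator are continuous in $t$. Thus $\bar g$ is a.s.\ continuous at $(Y_k,A_k)$.

Let $V$ be a uniform vertex of $T_n$. Let $\Omega$ be the event that $V$ has a $k$-th ancestor $u$ which is not a founder, that $b(u)<\tau_n$, and that $T_n^u$ does not contain the vertex of rank $n$. The fringe subtrees of size at most $L$ containing that vertex are nested, so they cover at most $L$ vertices. Together with \eqref{eq:locallimit}, this shows that $\PROB\{\Omega\}\to1$.

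We claim that, for every bounded function $\Phi$ of the isomorphism class of the rooted marked tree $(T_n,V)$,
\begin{equation}\label{eq:markov}
\E\big[\Phi\cdot\big(g(A_0(V))-\bar g(Y_k(V),A_k(V))\big);\,\Omega\big]=0 .
\end{equation}
Decompose according to the value $\y$ of $Y_k(V)$ and to the address of $u$, that is, its founder and its sequence of sibling indices. Condition on the lives of all vertices other than $u$ and its descendants. These determine $b(u)$ and the birth time $\tau'$ of the $(n-|\y|)$-th of those other vertices. Let $t=\tau'-b(u)$, and let $\cT_u$ be the process of descendants of $u$, which is independent of the conditioning.

Up to a null set, a vertex $v$ contributes to the term $(\y,u)$ if and only if $0<t<\infty$ and $(\cT_u(t),v)\cong\y$. In that case $\tau_n=\tau'$ and $A_k(v)=t$, and the value of $\Phi$ is determined by $\y$ and the conditioning. By the definition of $\bar g$, the term has conditional expectation zero. This proves \eqref{eq:markov}.

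Take for $\Phi$ the sign of $\int G\,dp_V-\int G\,dp_k(Y_k(V))$. By \eqref{eq:markov} and \eqref{eq:locallimit},
\[
\limsup_n\E\left|\int G\,dp_V-\int G\,dp_k(Y_k(V))\right|\le\E\,\big|\bar g(Y_k,A_k)-\E[g(A_0)\mid Y_k]\big|,
\]
which tends to $0$ by Lemma \ref{lem:forget}. The functions $G$ form a compact set for the uniform norm, so the first assertion follows.

The function $c(x,p)=\int\ell(x,y)\,p(dy)$ is continuous on a compact space. Given the rooted tree, the risk of an ordering is $\frac1n\sum_vc(\hs(v)/n,p_v)$. By Birkhoff's theorem, its minimum is the optimal transport cost, for $c$, between $\frac1n\sum_j\delta_{j/n}$ and $\frac1n\sum_v\delta_{p_v}$. By the first assertion and \eqref{eq:locallimit}, the latter measure converges weakly, in probability, to the law of $p_\infty$. On compact spaces, the optimal cost is continuous in the marginals. Hence $R^*_\ell\to r_\ell(Q)$.
\end{proof}

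\subsection{An auxiliary ``depth-weighting'' procedure}

The laws $p_k$ involve ages, which are never observed, and $\pi_Q$ gives the Laplace transform of $a\mapsto\PROB\{\cT(a)\cong S\}$ at a single point. To reach other points, fix $z\in(0,1)$ and define, for a finite rooted tree $T$,
\[
Z_z(T)=\sum_{v\in T}z^{|v|},\qquad F_{z,S}(T)=\frac1{Z_z(T)}\sum_{v\in T}z^{|v|}\IND{T^v\cong S}.
\]

\begin{lemma}\label{lem:depth}
Let $Q$ be non-lattice and satisfy (A1). Let $1/\rho(s_0)<z<1$, and let $s\in(s_0,1)$ solve $z\rho(s)=1$. As $t\to\infty$, in probability on survival,
\[
\frac{\log Z_z(\cT(t))}{\log N(t)}\to s,\qquad
F_{z,S}(\cT(t))\to\int_0^\infty se^{-sa}\,\PROB\{\cT(a)\cong S\}\,da .
\]
\end{lemma}

\begin{proof}
Keep each edge independently with probability $z$. The cluster of the root is a general branching process with mean measure $z\mu$. It is non-lattice and satisfies (A1) with $s$ in place of $\lambda$. Regard the discarded children of a vertex, with all their descendants, as part of its life. Then the indicator that its \emph{full} fringe subtree at age $a$ is isomorphic to $S$ is a characteristic of the cluster process.

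Apply the $L^1$ statement of \eqref{eq:nerman} to this characteristic and to the constant $1$, and take conditional expectations given the original process. A vertex $v$ lies in the cluster with conditional probability $z^{|v|}$. So, in $L^1$,
\[
e^{-st}Z_z(\cT(t))\to W_z,\qquad
e^{-st}Z_z(\cT(t))F_{z,S}(\cT(t))\to W_z\int_0^\infty se^{-sa}\,\PROB\{\cT(a)\cong S\}\,da,
\]
for some $W_z\ge0$ with $\E W_z>0$.

It remains to see that $W_z>0$ on survival. We have $W_z\ge ze^{-sb_i}W_z^{(i)}$, where $W_z^{(i)}$ is the same limit for the $i$-th child. Thus $q=\PROB\{W_z=0\}<1$ satisfies $q\le\E q^{K}$, where $K\le\infty$ is the number of children. Since $\E K>1$, convexity forces $q$ to be at most the extinction probability. As $W_z=0$ on extinction, the two events agree a.s.
\end{proof}

\remark The second limit equals $\pi_Q(S)\,\E[sU^{s-1}\mid Y_0=S]$. Posterior moments of the arrival time given the fringe subtree can therefore be read directly from depths. To use the ancestors of a vertex as well, we need the joint law of the ages of siblings. The next theorem provides it.

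\begin{theorem}\label{thm:ident}
Let $Q$ and $Q'$ be non-lattice and satisfy (A1) with $\lambda=1$. If $\pi_Q=\pi_{Q'}$, then $Q=Q'$.
\end{theorem}

\begin{proof}
\emph{Step 1: $\pi_Q$ determines the law of $\cT(t)$ for every $t$.} Let $F$ be a bounded function of finite rooted trees such that $F(\cT(t))$ tends to a constant $c_F$, in probability on survival. The substitution $t=\log L+x$ gives
\[
L\sum_{|S|\ge L}\pi_Q(S)\,|F(S)-c_F|=\int_{-\log L}^\infty e^{-x}\,\E\big[|F(\cT(t))-c_F|;\,N(t)\ge L\big]\,dx .
\]
By \eqref{eq:L2}, the integrand is at most $Ce^{-x}\min(1,e^{2x})$. It tends to $0$ for each $x$ as $L\to\infty$, and hence so does the integral. By Fatou's lemma,
\[
\liminf_{L\to\infty}L\sum_{|S|\ge L}\pi_Q(S)\ge\int e^{-x}\,\PROB\{We^x>1\}\,dx=\E W>0 .
\]
So $c_F$ is the limit of the mean of $F$ under $\pi_Q$ conditioned on $|S|\ge L$. In particular, it is determined by $\pi_Q$.

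Apply this to the two statistics of Lemma \ref{lem:depth}, which lie in $[0,1]$ on trees with at least two vertices. For all $z$ close to $1$, the laws $Q$ and $Q'$ give the same $s$, and the same Laplace transform of $a\mapsto\PROB\{\cT(a)\cong S\}$ at $s$. These values of $s$ fill an interval. By uniqueness of Laplace transforms and right-continuity, the shape of $\cT(t)$ has the same law under $Q$ and $Q'$ for every $t$. Consequently, so does $W$.

\emph{Step 2: the birth ages, seen through noise.} For $w:[0,\infty)\to[0,1]$, let $\Gamma_Q(w)=\E\prod_i(1-w(b_i))$, where $w(\infty)=0$. With $\|w\|=\sup_be^b|w(b)|$, we have
\begin{equation}\label{eq:lip}
|\Gamma_Q(w)-\Gamma_Q(w')|\le\int|w-w'|\,d\mu\le\|w-w'\| .
\end{equation}
Let $h_0(x)=\min(x,1)/2$, and let $\mathcal H$ be the vector space of continuous $h:[0,\infty)\to\mathbb R$ with $|h|\le Ch_0$ for some $C$. For $h\in\mathcal H$ put $\tilde h(b)=\E h(e^{-b}W)$. This function is the same under $Q$ and $Q'$.

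Suppose that $h\in\mathcal H$ takes values in $[0,1]$. Conditioning on the birth ages of the root's children gives
\[
\E\prod_{v\in\cT(t),\,|v|=1}\Big(1-h\big(e^{-t}|\cT(t)^v|\big)\Big)=\Gamma_Q(w_t),\qquad w_t(b)=\E h\big(e^{-t}N(t-b)\big).
\]
Here $w_t(b)\le Ce^{-b}$ and $w_t\to\tilde h$ pointwise. The left-hand side depends only on the law of the shape of $\cT(t)$. Letting $t\to\infty$ and using \eqref{eq:lip}, we obtain
\begin{equation}\label{eq:same}
\Gamma_Q(\tilde h)=\Gamma_{Q'}(\tilde h).
\end{equation}

\emph{Step 3: \eqref{eq:same} holds for every $h\in\mathcal H$ with $0\le\tilde h\le1$.} Choose $K\ge1$ with $|h-h_0|\le Kh_0$, and put $w_\theta=\tilde h_0+\theta(\tilde h-\tilde h_0)$. For $0<\theta<1/K$, the function $h_0+\theta(h-h_0)$ takes values in $[0,1]$, so $\Gamma_Q(w_\theta)=\Gamma_{Q'}(w_\theta)$.

Now let $\theta=x+\ii y$ lie in the connected open set where $0<x<1$ and $K^2y^2<1-x$. Since $(1-x)\tilde h_0\le w_x\le1$,
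\[
|1-w_\theta|^2\le1-w_x+K^2y^2\tilde h_0^2\le1 .
\]
The product $\prod_i(1-w_\theta(b_i))$ is a.s.\ entire in $\theta$, because $\sum_i\tilde h_0(b_i)\le CX(1)<\infty$. It is bounded by $1$ on this set, so its expectation is analytic there. The equality $\Gamma_Q(w_\theta)=\Gamma_{Q'}(w_\theta)$ therefore extends to $0<\theta<1$, and by \eqref{eq:lip} to $\theta=1$.

\emph{Step 4: removing the noise.} For $s\in[1,2]$, the function $h(x)=\min(x^s,K)$ belongs to $\mathcal H$, and
\[
\sup_be^b\,\big|\tilde h(b)-e^{-sb}\,\E W^s\big|\le\E[W^s;\,W^s>K]\longrightarrow0\qquad\text{as }K\to\infty .
\]
So the $\|\cdot\|$-closure of $\{\tilde h:h\in\mathcal H\}$ contains $b\mapsto e^{-sb}$. The functions $e^{-(s-1)b}$, $s\in[1,2]$, span a dense subspace of $C([0,\infty])$, since a finite signed measure that annihilates them is zero. Hence the closure contains every $w$ for which $e^bw(b)$ extends continuously to $[0,\infty]$.

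Let $w:[0,\infty)\to[0,1]$ be continuous with compact support, and let $0<\epsilon<1/2$. Choose $h\in\mathcal H$ such that $\tilde h$ is within $\epsilon$ of $(1-2\epsilon)w+\epsilon e^{-b}$ in norm. Then $0\le\tilde h\le1$, so \eqref{eq:same} holds by Step 3. Letting $\epsilon\to0$ and using \eqref{eq:lip} gives $\Gamma_Q(w)=\Gamma_{Q'}(w)$. These values determine the law of a point process, so $Q=Q'$.
\end{proof}

\subsection{Performance of the plug-in ordering}

Give the nondecreasing sequences in $[0,\infty]$ the product topology, which is compact and metrizable. Let $d_P$ be a metric for weak convergence of laws on this space. For $m\ge2$, define
\[
\cK_m=\Big\{Q:\ \rho(1)=1,\quad\E X(1-1/m)^2\le m,\quad|\rho(1+\ii\omega)|\le1/2\ \text{ for }|\omega|\ge m\Big\}.
\]
Every law in $\cK_m$ is non-lattice and satisfies (A1). By the Riemann--Lebesgue lemma, every regular law belongs to $\cK_m$ for all large $m$.

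\begin{lemma}\label{lem:compact}
The set $\cK_m$ is compact. For every $k$, every marked tree $\y$ and every continuous $G$ on $[0,1]$, the map $Q\mapsto\E_Q[G(U);\,Y_k=\y]$ is continuous on $\cK_m$. In particular, so is $Q\mapsto\pi_Q(S)$.
\end{lemma}

Root $T_n$ at a centroid, that is, a vertex whose removal leaves components of size at most $n/2$. Let $\widehat\pi$ be the empirical law of the fringe subtrees for this rooting, and let $\widehat Y_k(v)$ be the analogue of $Y_k(v)$. A true fringe subtree with fewer than $n/2$ vertices contains no centroid. Hence $\widehat Y_k(v)=Y_k(v)$ whenever $|Y_k(v)|<n/2$. Put
\[
L_n=\Big\lfloor\frac12\log\log n\Big\rfloor,\qquad\|\pi-\pi'\|_n=\sum_{|S|\le L_n}|S|\,|\pi(S)-\pi'(S)| .
\]
The sum has at most $4^{L_n}\le(\log n)^{0.7}$ terms.

\begin{lemma}\label{lem:freq}
If $Q$ is regular, then $\PROB\{\|\widehat\pi-\pi_Q\|_n\le1/\log n\}\to1$.
\end{lemma}

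Both lemmas are proved in the Appendix. We next choose how far up the tree to look. Let $m_n$ be the largest $m\le n$ such that all $Q,Q'\in\cK_m$ with $\|\pi_Q-\pi_{Q'}\|_n\le3/\log n$ satisfy
\begin{equation}\label{eq:sieve}
d_P(Q,Q')+\PROB_Q\{|Y_m|>L_n\}+\E_Q\,d\big(p_m^Q(Y_m),p_m^{Q'}(Y_m)\big)\le\frac1m .
\end{equation}
This number depends on $n$ only, and $m_n\to\infty$. Indeed, suppose that a fixed $m$ fails for infinitely many $n$. By compactness, the offending pairs converge along a subsequence to some $(Q,Q')$ with $\pi_Q=\pi_{Q'}$. By Theorem \ref{thm:ident}, $Q=Q'$. For each $\y$ of positive $Q$-probability, Lemma \ref{lem:compact} shows that the probability of $\{Y_m=\y\}$ and the law $p_m(\y)$ converge, along both sequences, to their values under $Q$. Finitely many such $\y$ carry nearly all the mass. So the left-hand side of \eqref{eq:sieve} tends to $0$, a contradiction.

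Fix a finite set $\mathcal N_n\subset\cK_{m_n}$ that is a $(1/\log n)$-net for the distance $\|\pi_Q-\pi_{Q'}\|_n$. For $n$ large enough that these objects exist, the \emph{plug-in ordering} $\hs_\ell$ is defined as follows.
\begin{enumerate}
\item Choose $\widehat Q\in\mathcal N_n$ minimizing $\|\widehat\pi-\pi_{\widehat Q}\|_n$.
\item Set $\widehat p_v=p_{m_n}^{\widehat Q}(\widehat Y_{m_n}(v))$ if $\widehat Y_{m_n}(v)$ exists and has at most $L_n$ vertices. Otherwise let $\widehat p_v$ be uniform.
\item Let $\hs_\ell$ minimize $\sum_v\int\ell(\hs(v)/n,y)\,\widehat p_v(dy)$ over orderings $\hs$, with ties broken at random.
\end{enumerate}

\begin{theorem}\label{thm:main}
For every regular $Q$, we have $\widehat Q\to Q$ in probability, and
\begin{equation}\label{eq:main}
\E\,\frac1n\sum_vd(\widehat p_v,p_v)\longrightarrow0 .
\end{equation}
Moreover, $\lim R_\ell(\hs_\ell)=\lim R^*_\ell=r_\ell(Q)$ for every continuous loss $\ell$.
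\end{theorem}

\begin{proof}
Write $m=m_n$, take $n$ so large that $Q\in\cK_m$, and work on the event of Lemma \ref{lem:freq}. Then $\|\widehat\pi-\pi_{\widehat Q}\|_n\le2/\log n$, so \eqref{eq:sieve} holds with $Q'=\widehat Q$. This proves the first assertion.

Let $\y$ be a tree $S$ with a mark at depth $m$, and let $c(\y)$ be the number of $v\in S$ with $(S,v)\cong\y$. The proportion of vertices with $\widehat Y_m(v)=\y$ is $c(\y)\widehat\pi(S)$, and $\PROB\{Y_m=\y\}=c(\y)\pi_Q(S)$ by \eqref{eq:spine}. For a given $S$, the numbers $c(\y)$ sum to at most $|S|$. So the absolute differences between these proportions and probabilities, summed over $|\y|\le L_n$, are at most $1/\log n$.

Fix $k$, and let $n$ be so large that $m\ge k$. Bound $d$ by $1$ at the vertices that received the default uniform law, and use \eqref{eq:sieve} and the triangle inequality. This gives
\[
\frac1n\sum_vd\big(\widehat p_v,\,p_k^Q(\widehat Y_k(v))\big)\le\frac1{\log n}+\frac1m+\E\,d\big(p_m^Q(Y_m),p_k^Q(Y_k)\big).
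\]
The right-hand side tends to $\E\,d(p_\infty,p_k(Y_k))$, which is small for large $k$. By \eqref{eq:locallimit}, $\widehat Y_k(v)=Y_k(v)$ for all but $o(n)$ vertices. Theorem \ref{thm:local} now yields \eqref{eq:main}.

Finally, $c(x,p)=\int\ell(x,y)\,p(dy)$ is uniformly continuous, so \eqref{eq:main} implies
\[
\varepsilon_n=\E\,\frac1n\sum_v\sup_x|c(x,\widehat p_v)-c(x,p_v)|\longrightarrow0 .
\]
The ordering $\hs_\ell$ minimizes the cost computed from $(\widehat p_v)$, and the Bayes ordering minimizes the cost computed from $(p_v)$. Hence $R^*_\ell\le R_\ell(\hs_\ell)\le R^*_\ell+2\varepsilon_n$.
\end{proof}

For the loss $(x-y)^2$, a random ordering has limiting risk $1/6$, and a limiting risk $r$ corresponds to a rank correlation $1-6r$.

\begin{cor}\label{cor:strict}
If $Q$ is regular and $\ell(x,y)=(x-y)^2$, then $0<r_\ell(Q)<1/6$.
\end{cor}

\begin{proof}
Given $A_0=a$, the vertex $u_0$ is a leaf with probability $\PROB\{b_1>a\}$, which is nonincreasing and not constant in $a$. So $\E[U\mid Y]$ is not constant. Coupling it monotonically with $U'$ gives a positive covariance, and thus $r_\ell(Q)<1/6$.

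The pair $(A_0,A_1)$ has a joint density and $Y_1$ is discrete, so $A_0$ has a density given $(Y_1,A_1)$. Given $(Y_1,A_1)$, the sequence $Y$ is independent of $A_0$. Therefore $r_\ell(Q)\ge\E\operatorname{Var}(U\mid Y)>0$.
\end{proof}

\remark A volume bound shows that $\mathcal N_n$ can be taken of size $n^{o(1)}$. Once $\pi_{Q'}(S)$ and $p^{Q'}_{m_n}(\y)$ are tabulated for $Q'\in\mathcal N_n$, the first two steps take time $n^{1+o(1)}$, and the third is an assignment problem. The table depends neither on the data nor on the true model. We do not bound the cost of building it.

\section{Preferential attachment trees}\label{sec:PA}

In this section, the tree with attachment function $f$ starts from an edge, and each new vertex chooses its parent with probability proportional to $f$ of the degree.

\subsection{A lower bound for superlinear attachment}

For $f(k)=k^\gamma$ with $\gamma\le1$, the reproduction law is regular. By Theorem \ref{thm:main} and Corollary \ref{cor:strict}, the best limiting rank correlation is positive, and it is attained without knowing $\gamma$. The next theorem shows that $\gamma=1$ is the threshold.

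\begin{theorem}\label{thm:super}
Let $f(k)=k^\gamma$ with $\gamma>1$. For every continuous loss and every sequence of orderings, even with knowledge of $\gamma$ and of the root, $R_\ell(\hs)\to\iint\ell(x,y)\,dx\,dy$.
\end{theorem}

\begin{proof}
Oliveira and Spencer \cite{OS} proved that, with one founder, the infinite tree $\bigcup_nT_n$ a.s.\ consists of a finite tree together with infinitely many subtrees of bounded size, all attached to one vertex $u^*$. The same holds with two founders. Indeed, the explosion times of the two families are independent and have densities, so one family is still finite when the other explodes.

The $j$-th child of a vertex $u$ can have a child in $\bigcup_nT_n$ only if it gives birth before $u$ has had all its children. This event $E_{u,j}$ has probability at most $\sum_{l>j}l^{-\gamma}=O(j^{1-\gamma})$. Thus $\sum_j\mathbf 1_{E_{u,j}}/j<\infty$ a.s., simultaneously for all addresses $u$. By Kronecker's lemma, the indices $j$ for which $E_{u,j}$ occurs have density zero. It follows that $n-o(n)$ vertices of $T_n$ are leaves attached to $u^*$.

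By symmetry, these leaves all have the same posterior. The average $\frac1n\sum_vp_v$ is uniform on $\{1/n,\dots,1\}$, so this common posterior tends to the uniform law on $[0,1]$. The conditional risk of every ordering is therefore $\iint\ell+o(1)$, uniformly over orderings.
\end{proof}

\subsection{Performance of the plug-in ordering for weighted risks}\label{sec:weighted}

The risks of \cite{BGLS} are
\[
R_\alpha(\hs)=\E\sum_v\frac{|\hs(v)-\sigma(v)|}{\sigma(v)^\alpha}.
\]
Let $R^*_\alpha$ be their minimum when $Q$ and the root are known. Let $J(v)$ be the minimum, over the edges at $v$, of the number of vertices on the side of $v$. The Jordan ordering $\hs_J$ sorts the vertices by decreasing $J$.

We use $\hs_J$ to protect the earliest vertices. For small $\eta>0$, put
\[
\ell_\eta(x,y)=\frac{|x-y|}{\max(y,\eta)^{\alpha}},\qquad\epsilon=\frac1{\log(1/\eta)}.
\]
Let $\hs^\eta$ be obtained from $\hs_{\ell_\eta}$ by moving the first $\lfloor\epsilon n\rfloor$ vertices of $\hs_J$ to the front, in their Jordan order. This ordering also uses no knowledge of the model.

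\begin{theorem}\label{thm:weighted}
Let $Q$ be regular and $\alpha>0$. Suppose that $R_{\alpha'}(\hs_J)=O(n^{2-\alpha'})$ for some $\alpha'\in(\alpha,2)$. Then
\begin{equation}\label{eq:weighted}
\lim_{\eta\to0}\ \limsup_{n\to\infty}\ \frac{R_\alpha(\hs^\eta)}{R^*_\alpha}=1 .
\end{equation}
\end{theorem}

\begin{cor}\label{cor:weighted}
Equation \eqref{eq:weighted} holds in each of the following cases:
\begin{itemize}
\item $\alpha<1$, for every regular $Q$;
\item $\alpha=1$, for every regular attachment tree with $f(k)=O(k)$;
\item $\alpha<2$ in the {\sc urrt} model, and $\alpha<3/2$ in the {\sc pa} model.
\end{itemize}
\end{cor}

\begin{proof}[Proof of Theorem \ref{thm:weighted}]
Let $x,x',x_J,y$ be the ranks, divided by $n$, of a uniform vertex under $\hs_{\ell_\eta},\hs^\eta,\hs_J,\sigma$. If $x_J\le\epsilon$, then $x'=x_J$. Otherwise $|x'-x|\le\epsilon$. Hence
\[
\frac{|x'-y|}{y^\alpha}\le\ell_\eta(x,y)+\frac{\min(x_J,\epsilon)+y\IND{x_J\le\epsilon}}{y^\alpha}+\frac{x_J}{\epsilon y^\alpha}\IND{y<\eta}.
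\]
The hypothesis gives $\E[(x_J+y)y^{-\alpha'}]\le C$. So $\E[(x_J+y)y^{-\alpha};\,y<\delta]\le C\delta^{\alpha'-\alpha}$ for every $\delta>0$. Splitting the middle term at $y=\delta$, we obtain
\[
n^{\alpha-2}R_\alpha(\hs^\eta)\le R_{\ell_\eta}(\hs_{\ell_\eta})+C\delta^{\alpha'-\alpha}+2\epsilon\delta^{-\alpha}+C\eta^{\alpha'-\alpha}/\epsilon .
\]
By Theorem \ref{thm:main}, the first term is $R^*_{\ell_\eta}+o(1)\le n^{\alpha-2}R^*_\alpha+o(1)$. The other terms vanish as $\eta\to0$ and then $\delta\to0$. Finally, $\liminf n^{\alpha-2}R^*_\alpha>0$ by Corollary \ref{cor:strict}, since $|x-y|y^{-\alpha}\ge(x-y)^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:weighted}]
For $\alpha'<1$, every ordering has risk $O(n^{2-\alpha'})$. For $\hs_J$, this bound is proved in \cite{BGLS} for $1\le\alpha'<2$ in the {\sc urrt} model and for $1\le\alpha'<3/2$ in the {\sc pa} model. This leaves the second case, in which we name vertices by their ranks.

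If one side of an edge has $j$ vertices, their degrees sum to $2j-1$. At least half of them have degree at most $3$, so their total weight lies between $cj$ and $Cj$. When the tree has $m$ vertices, this side thus receives the next vertex with probability between $cj/m$ and $Kj/m$, for a constant $K\ge2$. In one step, $\E j$ is multiplied by at most $1+K/m$, and $\E[1/j]$ by at most $1-c/(2m)$.

Apply this to the first edge at vertex $i$. The value $J(i)$ is at most the size of the side of $i$, and at least the size of the smaller side. Hence $\E J(i)\le C(n/i)^K$ and $\E[1/J(i)]\le C(i/n)^{c/2}$. For every $L>0$,
\[
\E\,\hs_J(i)\le n\,\PROB\{J(i)\le L\}+\sum_v\PROB\{J(v)>L\}\le CnL(i/n)^{c/2}+CnL^{-1/K}.
\]
Taking $L=(n/i)^{c/4}$ gives $\E\,\hs_J(i)\le Cn(i/n)^{c'}$ for some $c'\in(0,1)$. The hypothesis of Theorem \ref{thm:weighted} follows for $1<\alpha'<1+c'$.
\end{proof}

\appendix
\section{Appendix}

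We first verify the assumptions in the examples, and then prove \eqref{eq:L2} and the two remaining lemmas.

\subsection{A remark on the assumptions}\label{app:examples}

Let $K(t)$ be the number of children born by age $t$, so that $X(s)=s\int_0^\infty e^{-st}K(t)\,dt$. If the birth rate is at most $C+\epsilon K(t)$, comparison with a linear birth process gives $\|K(t)\|_2=O(e^{\epsilon t})$. Then $\E X(s)^2<\infty$ for $s>\epsilon$. For $f(k)=k+\beta$ with $\beta>-1$, we have $\lambda=2+\beta>1$, so (A1) holds. If $f(k)=o(k)$, any $\epsilon>0$ is allowed, and (A1) holds again. This remains true if the rate is multiplied by a bounded random fitness and a bounded function of age, and if vertices die, provided that the mean number of children exceeds one.

Condition (A2) holds if, given some hidden variable, $b_1$ has a density and is independent of the later gaps. This covers attachment functions, with or without fitness. It also holds if the number of children is finite and, given this number, the birth ages have a joint density. This covers death at a finite age and integrable ageing. Finally, both conditions hold for cell division (the Bellman--Harris process) when the lifetime has a density and the independent number of children has mean above one and finite variance.

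\subsection{Proofs of (\ref{eq:L2}) and Lemma \ref{lem:freq}}\label{app:freq}

Let $\nu(db)=e^{-b}\mu(db)$ and $H=\sum_{k\ge0}\nu^{*k}$. For a characteristic with $|\phi|\le1$, put $Z(t)=\sum_{v\in\cT(t)}\phi_v(t-b(v))$. Then
\begin{equation}\label{eq:renewal}
e^{-t}\,\E Z(t)=\int_{[0,t]}e^{-(t-x)}\,\E\phi(t-x)\,H(dx).
\end{equation}
The renewal measure $H$ is uniformly bounded on unit intervals, so $\E N(t)\le Ce^t$.

Suppose that $|\E Z(t)|\le Ce^{\theta t}$ for some $\theta\in(\max(s_0,1/2),1]$. Write $Z(t)=\phi(t)+\sum_iZ_i(t-b_i)$, where the $Z_i$ are independent copies of $Z$, independent of $(b_i)$. Choose $\epsilon>0$ with $(1+\epsilon)\rho(2\theta)<1$. The function $M(t)=e^{-2\theta t}\,\E Z(t)^2$ satisfies
\begin{equation}\label{eq:contraction}
M(t)\le1+\frac1\epsilon+(1+\epsilon)\Big(C^2\,\E X(\theta)^2+\rho(2\theta)\sup_{x\le t}M(x)\Big).
\end{equation}
First take $\theta=1$ and count only the vertices of depth at most $k$. The same inequality bounds the count up to depth $k+1$ in terms of the count up to depth $k$. Induction and monotone convergence give \eqref{eq:L2}. For general $\phi$, we have $|Z|\le N$, so $M$ is locally bounded. Then \eqref{eq:contraction} shows that it is bounded.

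Now let $Q$ be regular. Then $\nu$ has a density and an exponential moment. By Stone's decomposition (\cite{Stone}; see \cite[Theorem VII.2.10]{Asmussen}), $H$ differs from a multiple of Lebesgue measure by a signed measure whose total variation on $[x,\infty)$ is $O(e^{-cx})$. Call $\phi$ centered if $\int e^{-a}\,\E\phi(a)\,da=0$. By \eqref{eq:renewal} and the preceding paragraph, there is $\theta<1$ such that
\begin{equation}\label{eq:rate}
\E Z(t)^2\le Ce^{2\theta t}\qquad\text{for all }t\ge0\text{ and all centered }\phi\text{ with }|\phi|\le1 .
\end{equation}

From here on, counts include all founders' families. Let $\eta=(\log n)^{-2}$, and consider the centered characteristics
\[
\IND{a<\eta}-(1-e^{-\eta})\qquad\text{and}\qquad\IND{\cT(a)\cong S}-\pi_Q(S),\quad|S|\le L_n .
\]
By \eqref{eq:rate}, Chebyshev's inequality and a union bound, the following holds with probability tending to one. For all these characteristics, $|Z(t)|\le n\eta$ at every multiple $t$ of $\eta$ up to $\log n+\log\log n$.

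On survival, $\tau_n-\log n$ converges. So, with probability tending to one, this bound applies at the first multiple $t\ge\tau_n$ of $\eta$. The vertices born by time $t$ that are not in $T_n$ have age below $\eta$. Hence $N(t)-n\le n\eta+\eta N(t)$, and so $N(t)-n\le3n\eta$.

Removing a leaf changes the number of fringe subtrees isomorphic to $S$ by at most one. This number in $T_n$ is therefore within $7n\eta+O(1)$ of $n\pi_Q(S)$. Moving the root to a centroid changes only the fringe subtrees along one path. Their sizes are distinct under either rooting, so the number changes by $O(1)$. For large $n$, we conclude that
\[
\|\widehat\pi-\pi_Q\|_n\le8\eta L_n4^{L_n}\le1/\log n .\eqno\square
\]

\subsection{Proof of Lemma \ref{lem:compact}}

Laws on the compact space of sequences form a compact set, so we show that $\cK_m$ is closed. The variable $X=X(1-1/m)$ is lower semicontinuous, so the condition $\E X^2\le m$ is closed. Since $Ie^{-(1-1/m)b_I}\le X$,
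\[
\sum_{i>I}e^{-b_i}\le e^{-b_I/m}X\le I^{-1/(m-1)}X^{1+1/(m-1)}.
\]
When $\E X^2\le m$, the expectation is at most $(m+1)I^{-1/(m-1)}$. On this set of laws, $\rho(1+\ii\omega)$ is thus a uniform limit of continuous functions of $Q$. The other two conditions are therefore closed as well.

Let $Q_j\to Q$ in $\cK_m$. By Skorokhod's theorem, we may assume that the birth ages of every vertex converge a.s.\ in $[0,\infty]$. Express $\E[G(U);\,Y_k=\y]$ by \eqref{eq:spine}. The sum over $v$ is bounded by $|\y|\,\|G\|_\infty$. It depends only on the finitely many birth times of vertices whose depth and sibling indices are at most $|\y|$. It converges whenever $t$ differs from the limits of these times, and hence for almost every $t$. Dominated convergence completes the proof.\hfill$\square$

\begin{thebibliography}{99}\small

\bibitem{Aldous} D. Aldous. Asymptotic fringe distributions for general families of random trees. \emph{Ann. Appl. Probab.} 1, 1991.

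\bibitem{Asmussen} S. Asmussen. \emph{Applied Probability and Queues}, second edition. Springer, 2003.

\bibitem{BB} S. Banerjee and S. Bhamidi. Root finding algorithms and persistence of Jordan centrality in growing random trees. \emph{Ann. Appl. Probab.} 32, 2022.

\bibitem{BBJ} J. B\"aumler, S. Briend and J. Jorritsma. History estimation in random recursive trees: pointwise approach via iterated Jordan centralities. arXiv:2606.24465, 2026.

\bibitem{BGLS} S. Briend, C. Giraud, G. Lugosi and D. Sulem. Estimating the history of a random recursive tree. arXiv:2403.09755, 2024.

\bibitem{BDL} S. Bubeck, L. Devroye and G. Lugosi. Finding Adam in random growing trees. \emph{Random Structures Algorithms} 50, 2017.

\bibitem{CSY} G. T. Cantwell, G. St-Onge and J.-G. Young. Inference, model selection, and the combinatorics of growing trees. \emph{Phys. Rev. Lett.} 126, 2021.

\bibitem{CDJ} B. Chauvin, M. Drmota and J. Jabbour-Hattab. The profile of binary search trees. \emph{Ann. Appl. Probab.} 11, 2001.

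\bibitem{CX} H. Crane and M. Xu. Inference on the history of a randomly growing tree. \emph{J. R. Stat. Soc. Ser. B} 83, 2021.

\bibitem{Gao} F. Gao, A. van der Vaart, R. Castro and R. van der Hofstad. Consistent estimation in general sublinear preferential attachment trees. \emph{Electron. J. Stat.} 11, 2017.

\bibitem{vH} R. van Handel. Discrete time nonlinear filters with informative observations are stable. \emph{Electron. Commun. Probab.} 13, 2008.

\bibitem{JN} P. Jagers and O. Nerman. The growth and composition of branching populations. \emph{Adv. Appl. Probab.} 16, 1984.

\bibitem{JL} V. Jog and P.-L. Loh. Analysis of centrality in sublinear preferential attachment trees via the Crump--Mode--Jagers branching process. arXiv:1601.06448, 2016.

\bibitem{NK} S. Navlakha and C. Kingsford. Network archaeology: uncovering ancient networks from present-day interactions. \emph{PLoS Comput. Biol.} 7, 2011.

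\bibitem{Nerman} O. Nerman. On the convergence of supercritical general (C-M-J) branching processes. \emph{Z. Wahrsch. Verw. Gebiete} 57, 1981.

\bibitem{NJ} O. Nerman and P. Jagers. The stable doubly infinite pedigree process of supercritical branching populations. \emph{Z. Wahrsch. Verw. Gebiete} 65, 1984.

\bibitem{OS} R. Oliveira and J. Spencer. Connectivity transitions in networks with super-linear preferential attachment. \emph{Internet Math.} 2, 2005.

\bibitem{PSS} T. Pham, P. Sheridan and H. Shimodaira. Nonparametric estimation of the preferential attachment function from one network snapshot. arXiv:2103.01750, 2021.

\bibitem{PC} G. Plazzotta and C. Colijn. Asymptotic frequency of shapes in supercritical branching trees. \emph{J. Appl. Probab.} 53, 2016.

\bibitem{Robbins} H. Robbins. An empirical Bayes approach to statistics. \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}, vol. 1, 1956.

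\bibitem{RTV} A. Rudas, B. T\'oth and B. Valk\'o. Random trees and general branching processes. \emph{Random Structures Algorithms} 31, 2007.

\bibitem{SMGS} J. K. Sreedharan, A. Magner, A. Grama and W. Szpankowski. Inferring temporal information from a snapshot of a dynamic network. \emph{Sci. Rep.} 9, 2019.

\bibitem{Stone} C. Stone. On absolutely continuous components and renewal theory. \emph{Ann. Math. Statist.} 37, 1966.

\bibitem{Young} J.-G. Young, G. St-Onge, E. Laurence, C. Murphy, L. H\'ebert-Dufresne and P. Desrosiers. Phase transition in the recoverability of network history. \emph{Phys. Rev. X} 9, 041056, 2019.

\end{thebibliography}

\end{document}
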